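\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\card}{\mathop{\mathrm{card}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\noindent{\sc Proof.} }
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}
\newtheorem{TH1}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Estimation of Covariance Matrices over Solid Classes:\\ Minimax Rates in Every Norm up to a Squared Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Introduction.} A minimax theorem on covariance estimation usually concerns one class of matrices and one or two norms. Bandable matrices were treated by \citet{CZZ}, and sparse matrices by \citet{CZa,CZb}, after the work of \citet{BL} and \citet{EK} on thresholding. Each case has its own least favorable family, and the spectral norm on sparse matrices required a new lower bound method. In their discussion of \citet{CZa}, \citet{RT} ([RT] below) stress that many norms are reasonable. They derive lower bounds for two norms from one argument, ask what happens when the columns are unequally sparse, and draw attention to estimators that are optimal on several classes at once. This raises a general question: can the rate be read off from the class and the norm by a single formula?

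We give such a formula for {\it solid} classes. These are the classes that are preserved when entries of $\Sigma-I_p$ are shrunk or have their signs changed. They need not be convex, and they include sparsity by columns, global sparsity, banding and arbitrary families of allowed supports. We assume Gaussian observations and $n\ge \log p$. We also assume a bounded spectrum and condition \eqref{A} below, which is of the same kind as the conditions in [RT]. The last two assumptions hold automatically if the whole solid class consists of covariance matrices. Under these assumptions we prove the following.
\begin{itemize}
\item[($a$)] {\it Optimal rates.} In every norm, the minimax risk equals, up to a factor $C\log^2p$, the largest expected norm of a sub-Gaussian random matrix of scale $n^{-1/2}$ whose values are differences of two members of the class. A similar formula holds at every confidence level $1-e^{-h}$ with $1\le h\le n$ (Theorems \ref{TH:low} and \ref{TH:up}, Corollary \ref{COR:main}). No monotonicity or invariance of the norm is needed, and $p$ may be exponential in $n$.
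\item[($b$)] {\it Universality.} Given a norm and $m$ such classes, nested or not, one estimator is optimal on all of them, up to the same factor and the replacement of $h$ by $h+\log m\le n$ (Theorem \ref{TH:adapt}).
\item[($c$)] {\it Sequence model and explicit rates.} The same results hold for all compact solid sets in the Gaussian sequence model (Theorem \ref{TH:seq}). As an illustration of the formula, we find the spectral norm rate, up to logarithms, when each column has its own sparsity level not exceeding $\sqrt n$ (Corollary \ref{COR:hub}).
\end{itemize}
We do not determine the logarithmic factors, so the known results remain sharper in the classical examples. Our estimators are not claimed to be computable in polynomial time.

Throughout, $X_1,\dots,X_n$ are i.i.d.\ $\mathcal N_p(0,\Sigma)$ with joint law $P_\Sigma$, and $\Sigma^*=n^{-1}\sum_iX_iX_i^\top$. We assume $p\ge3$, $n\ge\log p$, and set $\tau=\sqrt{(\log p)/n}$. The space $\bS$ of symmetric $p\times p$ matrices carries the inner product $\langle A,B\rangle=\tr(AB)$, the Frobenius norm $\|A\|$ and the spectral norm $\|A\|_2$. The operations $|A|$, $A_+$, $A\wedge t$ and all inequalities between matrices are {\it entrywise}, and $|A|_\infty=\max_{i,j}|a_{ij}|$. The Euclidean norm of a vector is $|v|_2$, and $\KL$ is the Kullback--Leibler divergence. The loss is an arbitrary seminorm $N$ on $\bS$. The letters $C,c$ denote positive constants that depend at most on the constants $C_0,M$ introduced next.

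\medskip

{\bf Solid classes and the sub-Gaussian modulus.} A nonempty set $K\subset\bS$ is {\it solid} if $x\in K$, $y\in\bS$ and $|y|\le|x|$ imply $y\in K$. Fix $M\ge2$ and $C_0>0$, and consider
$$
\cG(K)=\{\Sigma \text{ positive semi-definite}:\ \Sigma-I_p\in K,\ \|\Sigma\|_2\le M\}.
$$
We call $K$ {\it admissible} if it is closed, solid, and
\begin{equation}\label{A}
\|x\|_2\le C_0\quad\text{for all }x\in K\text{ such that }|x|_\infty\le n^{-1/2}.
\end{equation}
If $K$ is solid and all matrices in $I_p+K$ are positive semi-definite, then $\|x\|_2\le1$ on $K$ by symmetry. In that case \eqref{A} holds and $\cG(K)=I_p+K$. For the column-wise and the global $\ell_q$ balls of radius $R$ in [RT], condition \eqref{A} holds as soon as $Rn^{-(1-q)/2}$, respectively $Rn^{-(1-q/2)}$, is bounded. This follows from the assumptions of their Theorem~1.

If $K_1,K_2$ are closed and solid, so is $K_1+K_2$, and
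\begin{equation}\label{split}
\text{every }x\in K_1+K_2\text{ is a sum }x_1+x_2\text{ with }x_i\in K_i,\ |x_i|\le|x|.
\end{equation}
Indeed, if $|x|\le|y_1|+|y_2|$ with $y_i\in K_i$, we divide each entry of $x$ in proportion to the entries of $|y_1|$ and $|y_2|$. Note also that $K-K=K+K$.

For $U\in\bS$, put $e_U(x)=\exp\{\langle U,x\rangle-\|U\|^2/(2n)\}$. A random matrix $D\in\bS$ is {\it $h$-sub-Gaussian} if $\E e_U(D)\le e^h$ for all $U\in\bS$. The {\it sub-Gaussian modulus} of a set $V\subset\bS$ is
$$
\psi_h(V)=\sup\big\{\E N(D):\ D\text{ is $h$-sub-Gaussian and }D\in V\text{ a.s.}\big\}.
$$
We compare it with the minimax quantile
$$
\cQ_h(K)=\inf\Big\{s>0:\ \sup_{\Sigma\in\cG(K)}P_\Sigma\big(N(\hat\Sigma-\Sigma)>s\big)\le e^{-h}\text{ for some estimator }\hat\Sigma\Big\}.
$$

Two standard tools will be used. The first is the following {\it alternative}, a consequence of compactness and the separation theorem. Given a family of continuous functions on a compact set $T$, either some probability measure on $T$ gives each of them an integral at most $1$, or some finite convex combination of them exceeds $1$ everywhere on $T$.

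The second is chaining. Let $G$ be the centered Gaussian element of $\bS$ with $\E\langle U,G\rangle^2=\|U\|^2/n$, so that $\E e_U(G)=1$. For a compact set $F\subset\bS$ containing $0$, define
$$
\sigma_F(x)=\max_{f\in F}\langle f,x\rangle,\quad w(F)=\E\sigma_F(G),\quad r(F)=\max_{f\in F}\frac{\|f\|}{\sqrt n},\quad w_h(F)=w(F)+\sqrt h\,r(F).
$$
\begin{lem}\label{LEM:chain}
If $D$ is $h$-sub-Gaussian with $h\ge1$, then $\E\sigma_F(D)\le Cw_h(F)$.
\end{lem}
\pr By the majorizing measure theorem \citep[Theorem 2.4.1]{Tal}, there are maps $\pi_k:F\to F$, $k\ge0$, taking at most $2^{2^k}$ values, such that $\sum_k2^{k/2}\|f-\pi_kf\|\le C\sqrt n\,w(F)$ for all $f\in F$. Choose $k_0$ with $h\le2^{k_0}<2h$ and write $f=\pi_{k_0}f+\sum_{k>k_0}(\pi_kf-\pi_{k-1}f)$. The term of index $k$ takes at most $2^{2^{k+1}}$ values $g$, and for each of them
$$
\p\big(\langle g,D\rangle>t2^{k/2}\|g\|/\sqrt n\big)\le\exp(h-t^22^{k-1}).
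$$
For $t$ above an absolute constant, a union bound gives $\p(\sigma_F(D)>Ctw_h(F))\le e^{-t}$. \epr

{\bf Mixtures of Gaussian distributions.} The lower bound rests on a second moment estimate for priors whose {\it entrywise absolute value} is sub-Gaussian. The second moment involves traces of all orders. When $p\gg n$, those of order higher than one cannot be neglected, and the next lemma controls them.

\begin{lem}\label{LEM:cycle}
Let $A,B\ge0$ be independent random matrices in $\bS$ with spectral norms at most $\theta=1/4$, and let $\lambda>0$. Assume that $\lambda\|\E_\nu A-\E A\|^2\le\KL(\nu,\mathrm{law}(A))$ for all probability measures $\nu$, and likewise for $B$. Then, for all $j\ge1$,
$$
\E\,\tr[(AB)^j]\le2j^2\theta^{2j-2}\big(\|\E A\|^2+\|\E B\|^2\big)+p^{2j}e^{-\lambda/16}.
$$
\end{lem}
\pr Let $Y$ be $A$ or $B$. A product $m$ of entries of $Y$ takes values in $[0,1]$. Call it {\it heavy} if $\E m\ge e^{-\lambda/16}$. Subproducts of a heavy product are heavy. For heavy $m$, put $Y^m=\E[mY]/\E m$. The density $m/\E m$ is at most $e^{\lambda/16}$, so $\|Y^m-\E Y\|\le\theta$. Let $z^m$ be the vector of Euclidean norms of the rows of $Y^m-\E Y$, and let $z^m=0$ if $m$ is not heavy. Thus $|z^m|_2\le\theta$, and $z^m=0$ for the empty product. Let $\rho_i$ be the larger of the norms of the $i$th rows of $\E A$ and $\E B$, so that $|\rho|_2^2\le\|\E A\|^2+\|\E B\|^2$.

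Consider paths $\gamma=(i_0,\dots,i_t)$ whose edges are labeled alternately by $A$ and $B$. There are two labelings. Each also prescribes the labels of new edges added at either end (for $t=0$, these two labels are different). Let $m_A,m_B$ be the products of the entries of $A$ and of $B$ along $\gamma$. Put $W(\gamma)=\E m_A\,\E m_B$ if both are heavy, and $W(\gamma)=0$ otherwise. If $Y$ labels the next edge on the right, let $\beta(\gamma)$ be row $i_t$ of $Y^{m_Y}$. Define $\alpha(\gamma)$ in the same way at the left end, and set both to zero if $W(\gamma)=0$. Then
\begin{equation}\label{ext}
|\beta(\gamma)|_2\le\rho_{i_t}+z^{m_Y}_{i_t},\qquad W(\gamma,i)\le W(\gamma)\beta_i(\gamma),
\end{equation}
and symmetrically on the left. For even $t$, the two ends are continued by different matrices, so
\begin{equation}\label{ext2}
W(i,\gamma,i')\le\alpha_i(\gamma)W(\gamma)\beta_{i'}(\gamma).
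\end{equation}
Summing over paths of length $t$ and taking the maximum over the two labelings, define
$$
a_t=\max\sum_\gamma\rho_{i_0}W(\gamma)|\beta(\gamma)|_2,\qquad b_t=\max\sum_\gamma|\alpha(\gamma)|_2W(\gamma)|\beta(\gamma)|_2.
$$
The expected trace is a sum over $p^{2j}$ closed paths. Each path on which $m_A$ or $m_B$ is not heavy contributes at most $e^{-\lambda/16}$. By \eqref{ext2} with $i=i'$ and the Cauchy--Schwarz inequality, the others contribute at most $b_{2j-2}$ in total.

Clearly $a_0,b_0\le|\rho|_2^2$. For $t\ge1$, insert the first inequality of \eqref{ext} in $a_t$. The part containing $\rho_{i_t}$ is at most the expectation of $\rho^\top(ABA\cdots)\rho$ or of $\rho^\top(BAB\cdots)\rho$, with $t$ factors, hence at most $\theta^t|\rho|_2^2$. In the other part, $m_Y$ does not depend on $i_t$, because the last edge is not labeled by $Y$. Summing over $i_t$ by \eqref{ext} and Cauchy--Schwarz bounds this part by $\theta a_{t-1}$. Therefore $a_t\le(t+1)\theta^t|\rho|_2^2$.

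Now let $t\ge2$ be even. By symmetry, assume that the first edge is labeled $A$ and the last one $B$. Then
$$
|\alpha(\gamma)|_2|\beta(\gamma)|_2\le\rho_{i_0}|\beta(\gamma)|_2+|\alpha(\gamma)|_2\rho_{i_t}+z^{m_B}_{i_0}z^{m_A}_{i_t}.
$$
The first two terms contribute at most $2a_t$ to $b_t$. For the third, fix $\gamma^\circ=(i_1,\dots,i_{t-1})$ and write $\alpha=\alpha(\gamma^\circ)$, $\beta=\beta(\gamma^\circ)$. Since $m_A$ does not depend on $i_t$ and $m_B$ does not depend on $i_0$,
$$
\sum_{i_0,i_t}\alpha_{i_0}\beta_{i_t}z^{m_B}_{i_0}z^{m_A}_{i_t}\le\Big(\sum_{i_0,i_t}\big(\alpha_{i_0}z^{m_A}_{i_t}\big)^2\Big)^{1/2}\Big(\sum_{i_0,i_t}\big(\beta_{i_t}z^{m_B}_{i_0}\big)^2\Big)^{1/2}\le\theta^2|\alpha|_2|\beta|_2.
$$
With \eqref{ext2}, this gives $b_t\le2a_t+\theta^2b_{t-2}$. Hence $b_{2j-2}\le2j^2\theta^{2j-2}|\rho|_2^2$. \epr

\begin{lem}\label{LEM:chi}
Let $H\ge1$ and $L\ge120\sqrt{\log p}$. Let $D,D'$ be i.i.d.\ in $\bS$. If $|D|$ is $H$-sub-Gaussian and has spectral norm at most $L/24$, then
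$$
\E\det\big(I_p-L^{-2}DD'\big)^{-n}\le e^{H/10}.
$$
\end{lem}
\pr Put $A=6|D|/L$, $B=6|D'|/L$ and $\lambda=100n\log p$. Let $\mu$ be the law of $A$. The variational formula for $\KL$ gives $\langle U,\E_\nu|D|\rangle-\|U\|^2/(2n)\le H+\KL(\nu,\mu)$ when $A$ has law $\nu$. Optimizing over $U$, we get
\begin{equation}\label{mean}
2\lambda\|\E_\nu A\|^2\le H+\KL(\nu,\mu)\quad\text{for all }\nu.
\end{equation}
Define the bounded continuous functions
$$
\Psi=n\sum_{j\ge1}j^{-1}\tr[(AB)^j],\qquad\Psi^*=4n\log p\sum_{j\ge1}\tr[(AB)^j]\ge\Psi.
$$
Expanding the logarithm of the determinant and passing to absolute values of the entries shows that $-n\log\det(I_p-L^{-2}DD')\le\Psi/36$. By Jensen's inequality, it is enough to prove that $\log\E e^\Psi\le3H$.

We first show that, for all product measures,
\begin{equation}\label{prod}
8\,\E_{\nu\otimes\nu'}\Psi^*\le\KL(\nu\otimes\nu',\mu\otimes\mu)+2H+16.
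\end{equation}
By compactness and semicontinuity, the functional
$$
\mathcal J(\nu,\nu')=8\,\E_{\nu\otimes\nu'}\Psi^*+\lambda\|\E_\nu A\|^2+\lambda\|\E_{\nu'}B\|^2-\KL(\nu,\mu)-\KL(\nu',\mu)
$$
has a maximizer $(\nu,\nu')$. Put $\ell(x)=8\E_{\nu'}\Psi^*(x,B)+2\lambda\langle\E_\nu A,x\rangle$. Up to an additive constant,
$$
\mathcal J(\tilde\nu,\nu')=\big[\E_{\tilde\nu}\ell-\KL(\tilde\nu,\mu)\big]+\lambda\|\E_{\tilde\nu}A-\E_\nu A\|^2.
$$
The last term is nonnegative and vanishes at $\tilde\nu=\nu$, so $\nu$ also maximizes the bracket. Hence $d\nu\propto e^\ell d\mu$, and the bracket equals its maximum minus $\KL(\tilde\nu,\nu)$. Maximality of $\mathcal J$ now yields $\lambda\|\E_{\tilde\nu}A-\E_\nu A\|^2\le\KL(\tilde\nu,\nu)$ for all $\tilde\nu$. The same holds for $\nu'$, so Lemma~\ref{LEM:cycle} applies under $\nu\otimes\nu'$. We use it for $j\le n$, and use $\tr[(AB)^j]\le p16^{-j}$ for $j>n$. Since $\sum_jj^216^{1-j}<1.3$ and $p\le e^n$,
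\begin{align*}
8\,\E_{\nu\otimes\nu'}\Psi^*&\le\lambda\big(\|\E_\nu A\|^2+\|\E_{\nu'}B\|^2\big)+32n\log p\,\big(np^{-4n}+p16^{-n}/15\big)\\
&\le\lambda\big(\|\E_\nu A\|^2+\|\E_{\nu'}B\|^2\big)+16.
\end{align*}
By \eqref{mean}, the maximum of $\mathcal J$ is at most $2H+16$. This proves \eqref{prod}.

Next, let $\pi$ be the probability measure with $d\pi\propto e^\Psi d(\mu\otimes\mu)$. We write it as a mixture of product measures, using auxiliary variables in the manner of \citet{ES}. Expand $\Psi=\sum_\omega f_\omega(A)g_\omega(B)$ over closed paths $\omega$, with $f_\omega,g_\omega\ge0$. Give a path of length $2j$ the weight $q_\omega=p^{-4j}$. Then
$$
\Psi^*=\sum_\omega f_\omega g_\omega\log(1/q_\omega),\qquad-\sum_\omega\log(1-q_\omega)\le1.
$$
Given $(A,B)\sim\pi$, draw independent Poisson variables $\kappa_\omega$ with means $f_\omega(A)g_\omega(B)$. Almost surely, finitely many are nonzero. The joint density is proportional to $\prod_\omega(f_\omega(A)g_\omega(B))^{\kappa_\omega}/\kappa_\omega!$, so the law $\pi_\kappa$ of $(A,B)$ given $\kappa=(\kappa_\omega)$ is a product measure. Comparison with the distribution $\prod_\omega(1-q_\omega)q_\omega^{\kappa_\omega}$ shows that the Shannon entropy of $\kappa$ is at most $\E_\pi\Psi^*+1$. This also bounds the mutual information between $\kappa$ and $(A,B)$. Therefore
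$$
\E\,\KL(\pi_\kappa,\mu\otimes\mu)\le\KL(\pi,\mu\otimes\mu)+\E_\pi\Psi^*+1.
$$
Applying \eqref{prod} to $\pi_\kappa$ and averaging gives $7\E_\pi\Psi^*\le\KL(\pi,\mu\otimes\mu)+2H+17$. Thus
$$
\log\E e^\Psi=\E_\pi\Psi-\KL(\pi,\mu\otimes\mu)\le(2H+17)/7\le3H.
$$
\epr

{\bf Minimax lower bounds over solid classes.} The modulus $\psi_h$ constrains $D$, whereas Lemma~\ref{LEM:chi} constrains $|D|$. The difference is real: $G$ is sub-Gaussian, but a signal distributed as $G$ is easily detected from its energy. We bridge the gap by duality, in two steps. Lemma~\ref{LEM:cover} converts a good estimator into inequalities involving $|x|$, and Lemma~\ref{LEM:soft} removes the absolute value.

Fix $1\le h\le n$ and put $L=120(1+C_0)\sqrt{\log p}$. We work inside the compact convex solid set
$$
\cB=\big\{y+z:\ y,z\in\bS,\ |y|_\infty\le\tau,\ \|z\|\le\sqrt{h/n}\big\}.
$$
\begin{lem}\label{LEM:cover}
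Let $K$ be admissible, $s>\cQ_h(K)$ and $\delta=3Ls$. For each $H\ge h$, there is a compact convex set $\Gamma\ni0$ of entrywise nonnegative matrices such that $w_H(\Gamma)\le C$ and the set
$$
\{x\in K\cap\cB:\ \sigma_\Gamma(|x|)\le1\}
$$
is covered by at most $e^{5H}$ $N$-balls of radius $4\delta$. For $H=h$, the ball centered at $0$ suffices.
\end{lem}
\pr Let $\hat\Sigma$ have error at most $s$ with probability at least $1-e^{-h}$, uniformly on $\cG(K)$. For $x\in K\cap\cB$, write $|x|=|x|\wedge\tau+(|x|-\tau)_+$. By \eqref{A}, the spectral norm of $|x|$ is at most $C_0\sqrt{\log p}+1\le L/24$. In particular, $\Sigma_x=I_p+x/L\in\cG(K)$. The likelihood ratios $\ell_x=dP_{\Sigma_x}/dP_{I_p}$ satisfy, by Gaussian integration,
$$
E_{I_p}[\ell_x\ell_{x'}]=\det(I_p-L^{-2}xx')^{-n/2}.
$$

Let $H>h$, and put $\chi_z(x)=1\wedge(2-N(x-z)/\delta)_+$. Apply the alternative on $K\cap\cB$ to the functions $e^{-H}e_U(|x|)$, $U\ge0$, and $e^{2H}\chi_z(x)$, $z\in\bS$. Suppose that its first case holds with a measure $\mu$, and let $D,D'$ be i.i.d.\ with law $\mu$. Then $|D|$ is $H$-sub-Gaussian, because $e_U(|x|)\le e_{U_+}(|x|)$. Also $\p(N(D-D')\le\delta)\le e^{-2H}$. If $\hat\Sigma$ is within $s$ of both $\Sigma_x$ and $\Sigma_{x'}$, then $N(x-x')\le\delta$. Two applications of Cauchy--Schwarz and Lemma~\ref{LEM:chi} give
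\begin{align*}
1-e^{-1}&\le E_{I_p}\int\ell_x\,\mathbf 1\{N(\hat\Sigma-\Sigma_x)\le s\}\,d\mu(x)\\
&\le\Big(\E\big[\det(I_p-L^{-2}DD')^{-n/2}\,\mathbf 1\{N(D-D')\le\delta\}\big]\Big)^{1/2}\le e^{-19H/40}.
\end{align*}
This is false, since $e^{-19/40}<0.63<1-e^{-1}$. Hence there are finite sums $\Phi=\sum_ic_ie_{U_i}$, with $U_i\ge0$, and $\chi=\sum_kc'_k\chi_{z_k}$, whose coefficients are nonnegative with total sum $1$, such that
$$
e^{-H}\Phi(|x|)+e^{2H}\chi(x)>1\quad\text{on }K\cap\cB.
$$
Let $S=\{y\in\bS:\Phi(y)\le0.9e^H\}$. If $x\in K\cap\cB$ and $|x|\in S$, then $\chi(x)>e^{-2H}/10$. Among points with mutual $N$-distances above $4\delta$, each $\chi_z$ is nonzero on at most one. So a family of such points $x$ has at most $10e^{2H}\le e^{5H}$ elements, and a maximal family provides the centers of a covering.

For $H=h$, apply the alternative on $\{x\in K\cap\cB:N(x)\ge\delta\}$ to the functions $e^{-h}e_U(|x|)$, $U\ge0$, only. The event $\mathcal E=\{N(\hat\Sigma-I_p)>s\}$ has probability at most $e^{-h}$ under $P_{I_p}$, and at least $1-e^{-1}$ under $P_{\Sigma_x}$ for $x$ in this set. In the first case of the alternative we would again get
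$$
1-e^{-1}\le E_{I_p}\Big[\mathbf 1_{\mathcal E}\int\ell_x\,d\mu(x)\Big]\le\big(e^{-h}e^{h/20}\big)^{1/2}=e^{-19h/40}.
$$
So the second case holds, with some convex combination $e^{-h}\Phi(|x|)$. With $S$ defined as before, $x\in K\cap\cB$ and $|x|\in S$ imply $N(x)<\delta$.

In both cases, let $\Gamma=\{g:\langle g,y\rangle\le1\text{ for all }y\in S\}$. The set $S$ is closed and convex, has $0$ in its interior, and is preserved when entries are decreased. Thus $\Gamma$ is compact, its elements are nonnegative, and $S=\{\sigma_\Gamma\le1\}$. By Markov's inequality, $\p(\sigma_\Gamma(G)>1)\le e^{-H}/0.9<0.41$. Applied to each Gaussian variable $\langle g,G\rangle$, this gives $r(\Gamma)\le C/\sqrt H$. It also shows that the median of $\sigma_\Gamma(G)$ is at most $1$, so $w(\Gamma)\le1+Cr(\Gamma)$ by Gaussian concentration. \epr

The next lemma will be iterated about $\log p$ times. It is therefore essential that the factor in front of $w(F)$ can be taken close to $1$.

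\begin{lem}\label{LEM:soft}
Let $V$ be solid and $\cU\subset\bS$ finite and nonempty. Let $F,\Gamma$ be compact convex sets containing $0$, with $g\ge0$ for all $g\in\Gamma$. Assume that, for some $b\ge0$,
$$
\max_{u\in\cU}\langle u,x\rangle\le b+\sigma_F(x)+\sigma_\Gamma(|x|)\quad\text{for all }x\in V.
$$
Then there is a compact convex set $F'\ni0$ such that $\max_{u\in\cU}\langle u,x\rangle\le b+\sigma_{F'}(x)$ on $V$, $r(F')\le r(F)+r(\Gamma)$, and, for all $0<\eps\le1$,
$$
w(F')\le(1+\eps)w(F)+C\eps^{-1/2}\Big(w(\Gamma)+r(\Gamma)\sqrt{\log\card\cU}\Big).
$$
\end{lem}
\pr For $(u,f,g)\in\cU\times F\times\Gamma$, let $m=m(u,f,g)$ be the entrywise median of $f-g$, $u$ and $f+g$. Then $u-m$ is the result of soft thresholding $u-f$ at level $g$, so $|u-m|=(|u-f|-g)_+$. Let $F'$ be the convex hull of all these matrices. The bound on $r(F')$ follows from $|m-f|\le g$.

Fix $u\in\cU$ and $x\in V$. The box $\{y\in\bS:|y|\le|x|\}$ lies in $V$. The function $\langle u-f,y\rangle-\langle g,|y|\rangle$ is concave in $y$ and affine in $(f,g)$. For each $y$ in the box, its minimum over $F\times\Gamma$ is at most $b$. By the minimax theorem, there is a pair $(f,g)$ such that
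$$
b\ge\max_{|y|\le|x|}\big\{\langle u-f,y\rangle-\langle g,|y|\rangle\big\}=\big\langle(|u-f|-g)_+,|x|\big\rangle\ge\langle u-m(u,f,g),x\rangle.
$$
Hence $\langle u,x\rangle\le b+\sigma_{F'}(x)$.

It remains to bound $w(F')$. Take two triples, with medians $m,m'$. If $u=u'$, then $|m-m'|\le|f-f'|+|g-g'|$. In general, $|m-m'|\le|f-f'|+g+g'$. Consequently,
$$
\frac{\|m-m'\|^2}{n}\le(1+\eps)\frac{\|f-f'\|^2}{n}+\frac4\eps\Big(\frac{\|g-g'\|^2}{n}+4r(\Gamma)^2\,\mathbf 1\{u\ne u'\}\Big).
$$
The right-hand side is the variance of the increment of the Gaussian process
$$
\sqrt{1+\eps}\,\langle f,G_1\rangle+2\eps^{-1/2}\big(\langle g,G_2\rangle+\sqrt2\,r(\Gamma)\zeta_u\big),
$$
where $G_1,G_2$ are copies of $G$, the $\zeta_u$ are standard normal, and all are independent. By the Sudakov--Fernique inequality, the expected supremum of this process bounds $w(F')$. \epr

We state the lower bound for a pair of classes, as this form is needed for universality.

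\begin{TH1}\label{TH:low}
Let $K_1,K_2$ be admissible and $1\le h\le n$. For every seminorm $N$,
$$
\max\{\cQ_h(K_1),\cQ_h(K_2)\}\ge c\,\frac{\psi_h(K_1+K_2)}{\log^2p},
$$
where $c>0$ depends only on $C_0$.
\end{TH1}
\pr Let $s$ exceed both quantiles. Put $\delta=3Ls$, $\eta=16\delta$, $V=(K_1+K_2)\cap\cB$, $J=\lceil2\log_2p\rceil+1$ and $H_j=2^jh$. For $0\le j<J$, let $\Gamma_j$ be the Minkowski sum of the two sets given by Lemma~\ref{LEM:cover} for $K_1$ and $K_2$ at level $H_j$. Then $w_{H_j}(\Gamma_j)\le C$. Since the elements of both sets are nonnegative, \eqref{split} shows that $\{x\in V:\sigma_{\Gamma_j}(|x|)\le1\}$ is covered by at most $e^{10H_j}$ balls of radius $8\delta$. For $j=0$, the ball centered at $0$ suffices.

For each center $z$, choose $u$ in the dual unit ball of $N$ with $\langle u,z\rangle=N(z)$. Let $\cU_j$ be the set of these matrices, with $\cU_0=\{0\}$. Applying the covering to $x/(1+\sigma_{\Gamma_j}(|x|))$, we obtain
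\begin{equation}\label{level}
N(x)\le\max_{u\in\cU_j}\langle u,x\rangle+\eta+\eta\,\sigma_{\Gamma_j}(|x|),\qquad x\in V,\quad0\le j<J.
\end{equation}
Let $\cU_J$ be a $1/2$-net of the dual unit ball in its own norm, with at most $5^{p^2}$ points. Then $N(x)\le2\max_{u\in\cU_J}\langle u,x\rangle$ for all $x$. Moreover, $\log\card\cU_{j+1}\le20H_j$ for all $0\le j<J$.

We construct compact convex sets $F_j\ni0$ such that
\begin{equation}\label{ind}
\max_{u\in\cU_j}\langle u,x\rangle\le j\eta+\sigma_{F_j}(x),\qquad x\in V.
\end{equation}
Take $F_0=\{0\}$. If \eqref{ind} holds for some $j<J$, then by \eqref{level},
$$
\max_{u\in\cU_{j+1}}\langle u,x\rangle\le N(x)\le(j+1)\eta+\sigma_{F_j}(x)+\sigma_{\eta\Gamma_j}(|x|),\qquad x\in V.
$$
Lemma~\ref{LEM:soft} with $\eps=1/J$ provides $F_{j+1}$ satisfying \eqref{ind} and
$$
w(F_{j+1})\le(1+1/J)\,w(F_j)+C\sqrt J\,\eta,\qquad r(F_{j+1})\le r(F_j)+C\eta/\sqrt{H_j}.
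$$
It follows that $w_h(F_J)\le CJ^{3/2}\eta$.

Finally, we remove the restriction to $\cB$. Its polar is $\cB^\circ=\{f:\tau\sum_{i,j}|f_{ij}|+\sqrt{h/n}\,\|f\|\le1\}$, so $w_h(\cB^\circ)\le\E|G|_\infty/\tau+1\le C$. For $x\in K_1+K_2$, the point $x/(1+\sigma_{\cB^\circ}(x))$ lies in $V$. By \eqref{ind} with $j=J$,
$$
N(x)\le2J\eta\big(1+\sigma_{\cB^\circ}(x)\big)+2\sigma_{F_J}(x).
$$
Lemma~\ref{LEM:chain} now gives $\psi_h(K_1+K_2)\le CJ^{3/2}\eta\le Cs\log^2p$. \epr

With $K_1=K_2=K$, Theorem~\ref{TH:low} reduces the proof of a lower bound to exhibiting one sub-Gaussian matrix in $K-K$. No packing has to be built and no divergence has to be computed. The second moment method behind it is classical in testing \citep{IS} and is also used by \citet{CZb}. The use of a second moment for a prior that is only known to be well spread is close in spirit to \citet{MNSZ}.

\medskip

{\bf Optimal rates and universality.} The matching upper bound is attained by projecting $\Sigma^*$ onto the class in a suitable seminorm. This follows the principle of the polyhedral estimates of \citet{JN}.

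\begin{lem}\label{LEM:proj}
Let $V$ be closed and solid, and $h\ge1$. There is a seminorm $\varphi$ on $\bS$ such that
\begin{itemize}
\item[$(i)$] $N(x)\le2\psi_h(V)\max\{1,\varphi(x)\}$ for all $x\in V$ with $\|x\|_2\le M$;
\item[$(ii)$] $P_\Sigma\big(\varphi(\Sigma^*-\Sigma)>4M^2t\big)\le e^{-th}$ for all $t\ge1$ and all covariance matrices with $\|\Sigma\|_2\le M$.
\end{itemize}
\end{lem}
\pr The modulus is finite by Lemma~\ref{LEM:chain}. If it is zero, then $N$ vanishes on $V$, since small constant matrices are $h$-sub-Gaussian, and we take $\varphi=0$. Otherwise, the compact symmetric set
$$
T=\{x\in V:\ \|x\|_2\le M,\ N(x)\ge2\psi_h(V)\}
$$
carries no $h$-sub-Gaussian law. By the alternative, some convex combination $\Phi=\sum_ic_ie_{U_i}$ exceeds $e^h$ on $T$. Replacing $e_{U_i}$ by $(e_{U_i}+e_{-U_i})/2$, we may assume that the terms come in opposite pairs.

Let $\tilde U$ be obtained by truncating the eigenvalues of $U$ to $[-Mn,Mn]$. Since $(|t|-Mn)_+\le t^2/(4Mn)$, we have $\langle U-\tilde U,x\rangle\le\|U\|^2/(4n)$ whenever $\|x\|_2\le M$. Thus the even convex function
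$$
\tilde\Phi(x)=\sum_ic_i\exp\big\{\langle\tilde U_i,x\rangle-\|U_i\|^2/(4n)\big\}
$$
also exceeds $e^h$ on $T$. Let $\varphi$ be the seminorm with unit ball $\{\tilde\Phi\le e^h\}$. This ball is disjoint from $T$, and $(i)$ follows by scaling.

Put $\xi=(\Sigma^*-\Sigma)/(4M^2)$. The variable $\langle\tilde U,\xi\rangle$ is distributed as $\sum_{l\le n}\sum_{k\le p}\mu_k(\zeta_{lk}^2-1)$, where the $\zeta_{lk}$ are independent standard normal and the $\mu_k$ are the eigenvalues of $\Sigma^{1/2}\tilde U\Sigma^{1/2}/(4M^2n)$. As $|\mu_k|\le1/4$,
$$
\log E_\Sigma e^{\langle\tilde U,\xi\rangle}\le2n\sum_k\mu_k^2\le\|U\|^2/(4n).
$$
Hence $E_\Sigma\tilde\Phi(\xi)\le1$. The function $\log\tilde\Phi$ is convex and nonpositive at $0$. So $\varphi(\xi)>t\ge1$ implies $\log\tilde\Phi(\xi)\ge t\log\tilde\Phi(\xi/t)>th$, and Markov's inequality gives $(ii)$. \epr

\begin{TH1}\label{TH:up}
Let $K$ be closed and solid, and $h\ge1$. For every seminorm $N$, there is an estimator $\hat\Sigma$ with values in $\cG(K)$ such that, for all $t\ge1$,
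$$
\sup_{\Sigma\in\cG(K)}P_\Sigma\big(N(\hat\Sigma-\Sigma)>16M^2t\,\psi_h(K-K)\big)\le e^{-th}.
$$
\end{TH1}
\pr Take $\varphi$ from Lemma~\ref{LEM:proj} with $V=K-K$. Let $\hat\Sigma$ be a measurable minimizer of $\varphi(\Sigma^*-\cdot)$ on the compact set $\cG(K)$. Then $\hat\Sigma-\Sigma\in V$, $\|\hat\Sigma-\Sigma\|_2\le M$ and $\varphi(\hat\Sigma-\Sigma)\le2\varphi(\Sigma^*-\Sigma)$. Apply $(i)$ and $(ii)$. \epr

\begin{cor}\label{COR:main}
For every admissible $K$, every seminorm $N$ and all $1\le h\le n$,
$$
\frac{c\,\psi_h(K-K)}{\log^2p}\le\cQ_h(K)\le C\psi_h(K-K).
$$
Moreover,
$$
\frac{c\,\psi_1(K-K)}{\log^2p}\le\inf_{\hat\Sigma}\sup_{\Sigma\in\cG(K)}E_\Sigma N(\hat\Sigma-\Sigma)\le C\psi_1(K-K).
$$
\end{cor}
\pr The first display combines Theorems \ref{TH:low} and \ref{TH:up}. For the second, the minimax risk is at least $\cQ_1(K)/e$ by Markov's inequality, and the upper bound follows by integrating over $t$. \epr

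Some condition like \eqref{A} is needed here. For $K=\bS$ and the spectral norm, $\psi_1(K-K)\ge\E\|G\|_2\ge c\sqrt{p/n}$, while the risk is at most $M$.

If $D$ is restricted to be deterministic, $\psi_h(K-K)$ becomes the modulus of continuity $\sup\{N(x-x'):x,x'\in K,\ \|x-x'\|\le\sqrt{2h/n}\}$. That modulus governs linear functionals on convex sets \citep{DL,Don94}. Corollary~\ref{COR:main} shows that allowing $D$ to be random extends the principle to every norm and to nonconvex solid sets. Solid sets were studied under Euclidean loss in the sequence model by \citet{DLM} and \citet{Don93}, and general convex sets under the same loss by \citet{Ney}. For other losses, \citet{JN} prove near optimality for convex sets and norms described by semi-definite constraints, and \citet{MW} treat unitarily invariant norms in several specific models.

\begin{TH1}\label{TH:adapt}
Let $K_1,\dots,K_m$ be admissible, $h\ge1$ and $h'=h+\log m\le n$. For every seminorm $N$, there is one estimator $\hat\Sigma$ such that, for all $j=1,\dots,m$,
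$$
\sup_{\Sigma\in\cG(K_j)}P_\Sigma\big(N(\hat\Sigma-\Sigma)>C\cQ_{h'}(K_j)\log^2p\big)\le e^{-h}.
$$
\end{TH1}
\pr We use a selection rule in the manner of \citet{Lep}. Order the classes so that $\cQ_{h'}(K_j)$ is nondecreasing in $j$. Let $\varphi_{ij}=\varphi_{ji}$ be given by Lemma~\ref{LEM:proj} for $K_i+K_j$ at level $h'$. Say that $S\in\cG(K_j)$ is a witness for $j$ if $\max_i\varphi_{ij}(\Sigma^*-S)\le4M^2$. Let $\hat\Sigma$ be a measurably chosen witness for the smallest index that has one, and let $\hat\Sigma=I_p$ if there is none.

If $\Sigma\in\cG(K_j)$, then $\Sigma$ is a witness for $j$ with probability at least $1-me^{-h'}=1-e^{-h}$. On this event, the selected index $i$ satisfies $i\le j$, and $\varphi_{ij}(\hat\Sigma-\Sigma)\le8M^2$. Hence $N(\hat\Sigma-\Sigma)\le16M^2\psi_{h'}(K_i+K_j)$. By Theorem~\ref{TH:low}, this is at most $C\cQ_{h'}(K_j)\log^2p$. \epr

Here $\psi_{h'}(K_i+K_j)$ plays the role of the between-class modulus of \citet{CL}. For general sets, that modulus can be much larger than the risk on either class. Theorem~\ref{TH:low} rules this out for admissible classes.

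\medskip

{\bf Sequence model and explicit rates.} Suppose that we observe $Y=\vartheta+G$ in $\R^d$, where $G\sim\mathcal N_d(0,I_d/n)$ and $\vartheta\in K$. Solidity, $\psi_h$ and $\cQ_h$ are defined as before.

\begin{TH1}\label{TH:seq}
In this model, let $d\ge3$, $n>0$ and $h\ge1$. The conclusions of Theorems \ref{TH:low}--\ref{TH:adapt} and Corollary~\ref{COR:main} hold for all compact solid subsets of $\R^d$ and all seminorms, with absolute constants and with $\log d$ in place of $\log p$.
\end{TH1}
\pr Replace $p$ by $d$ in $\tau$, $\lambda$ and $J$, and take $L=120\sqrt{\log d}$. The likelihood ratios now satisfy $E_0[\ell_x\ell_{x'}]=\exp(n\langle x,x'\rangle/L^2)$. The analogue of Lemma~\ref{LEM:chi} therefore concerns $\Psi=2n\sum_{i\le d}A_iB_i$. Give each of the $d$ terms the weight $q_i=d^{-2}$, so that $\Psi^*=4n\log d\,\langle A,B\rangle$. Then \eqref{prod} follows directly from \eqref{mean}, and the Poisson argument is unchanged. The assumptions \eqref{A}, $h\le n$ and $n\ge\log p$ served only to validate Lemma~\ref{LEM:chi} and to keep $\Sigma_x$ in the class, so they are not needed. In Lemma~\ref{LEM:proj}, omit the spectral constraint and use $\Phi$ itself, since $\E\Phi(G)=1$. The rest is identical. \epr

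The logarithmic gap in Theorem~\ref{TH:seq} cannot be removed entirely. Let $d$ be large, $n\ge\log d$, $k=\lfloor\sqrt{d/\log d}\rfloor$ and $N(x)=|\sum_ix_i|$. Let $K$ consist of the vectors in $[-1,1]^d$ with at most $k$ nonzero entries. By \citet{CCT}, the risk is at most $Ck\sqrt{\log(1+d/k^2)/n}\le Ck\sqrt{(\log\log d)/n}$. Now let $\xi_i$ be i.i.d.\ Bernoulli with mean $k/(4d)$, and let $\epsilon$ be an independent random sign. The inequality of \citet{KS} gives $\E e^{t(\xi_i-\E\xi_i)}\le e^{Ct^2/\log d}$, and $|\E\xi|_2^2\le1/\log d$. Hence $\E\cosh\langle u,\xi\rangle\le\exp(C|u|_2^2/\log d)$, and
$$
D=c\sqrt{(\log d)/n}\;\epsilon\,\xi\,\mathbf 1\Big\{\sum_i\xi_i\le k\Big\}
$$
is $0$-sub-Gaussian. Thus $\psi_1(K-K)\ge ck\sqrt{(\log d)/n}$.

We return to covariance matrices. Suppose that $N(x)$ is a nondecreasing function of $|x|$, as are the two norms in [RT]. Independent random signs on one side, and \eqref{split} with $\E|D|_\infty\le C\tau$ on the other, give
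$$
c\sup_{x\in K}N(|x|\wedge n^{-1/2})\le\psi_1(K-K)\le C\sup_{x\in K}N(|x|\wedge\tau).
$$
For such norms the formula reduces to the usual thresholding rate. For the spectral norm it behaves differently, as the question of unequally sparse columns shows.

\begin{cor}\label{COR:hub}
Let $\sqrt n\ge k_1\ge\dots\ge k_p\ge1$ be integers. Let $K$ consist of the symmetric matrices with zero diagonal and at most $k_j$ nonzero entries in column $j$, for each $j$. Put
$$
\varrho=\max_{1\le a\le b\le p}\min\big\{b,\ k_ak_b,\ k_a\sqrt a\big\}.
$$
Then
$$
\frac{c}{\log^2p}\sqrt{\frac\varrho n}\le\inf_{\hat\Sigma}\sup_{\Sigma\in\cG(K)}E_\Sigma\|\hat\Sigma-\Sigma\|_2\le C(\log p)^{5/2}\sqrt{\frac\varrho n}.
$$
\end{cor}
\pr The class is admissible with $C_0=1$, so it suffices to bound $\psi_1(K-K)$.

For the lower bound, take a maximizing pair $(a,b)$; we may assume that $b\ge2$. Choose a set $I$ of $a'=\min\{\lceil a/2\rceil,k_b^2\}$ odd indices not exceeding $a$, and a set $I'$ of $b'=\lceil\varrho/4\rceil$ even indices not exceeding $b$. Fill $I\times I'$ with independent Bernoulli variables $\xi_{ij}$ of mean $1/(4\sqrt{a'})$. Erase the rows with more than $k_a$ ones and the columns with more than $k_b$ ones. Since $\varrho\le k_a\sqrt{2a'}$ and $\sqrt{a'}\le k_b$, Markov's inequality shows that an entry equal to one survives with conditional probability at least $1/2$. Multiply column $j$ by $\epsilon_j/\sqrt n$, with independent random signs $\epsilon_j$, and complete by symmetry to get $D\in K$. By Hoeffding's lemma,
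$$
\E\cosh\Big(\sum_{i\in I}t_i\xi_{ij}\Big)\le\cosh(|t|_2/4)\,e^{|t|_2^2/8}\le e^{|t|_2^2/4}.
$$
Averaging first over the signs, we obtain
$$
\E e^{\langle U,D\rangle}\le\prod_{j\in I'}\E\cosh\Big(\frac2{\sqrt n}\sum_{i\in I}|U_{ij}|\xi_{ij}\Big)\le e^{\|U\|^2/(2n)}.
$$
Testing $D$ against the indicator of $I$ and the vector $(\epsilon_j)_{j\in I'}$ gives $\E\|D\|_2\ge\sqrt{b'/n}/8\ge\sqrt{\varrho/n}/16$.

For the upper bound, let $D\in K-K$ be $1$-sub-Gaussian. Call a unit vector {\it flat} if its nonzero entries have equal absolute values. For flat $u,v$ with supports of sizes $m_1,m_2$, put $m=\max\{m_1,m_2\}$. Let $Z$ be the maximum of $|u^\top Dv|/\sqrt m$ over all such pairs. There are at most $(2p+1)^{2m}$ pairs for each $m$, so a union bound gives $\E Z\le C\tau$. Also $|D|_\infty\le Z$.

Split $\{1,\dots,p\}$ into dyadic intervals, and let $u,v$ be supported in $[a,2a)$ and $[b,2b)$, with $a\le b$. Column $j$ of $D$ has at most $2k_j$ nonzero entries. Hence
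$$
|u^\top Dv|\le Z\min\Big\{\sqrt m,\ \frac{2\min\{m_1k_a,m_2k_b\}}{\sqrt{m_1m_2}}\Big\}.
$$
The first term in the braces is at most $\sqrt b$, the second is at most $2\sqrt{k_ak_b}$, and their product is at most $2k_a\sqrt a$. Thus $|u^\top Dv|\le2Z\sqrt\varrho$. By summation by parts over its ordered entries, a vector $y$ is a combination of flat vectors supported within the support of $y$, with nonnegative coefficients of sum at most $|y|_2\sqrt{1+\log p}$. Applying this on each dyadic interval, we write any unit vector as a combination of flat vectors, each supported in one interval, with coefficients of sum at most $C\log p$. Therefore $\|D\|_2\le CZ\sqrt\varrho\,\log^2p$. \epr

If all $k_j$ equal $k$, then $\varrho=\min\{k^2,p\}$, and for $p\ge k^2$ we recover the rate of \citet{CZb} up to logarithms. If $k_2=\dots=k_p=k$ and $k\le k_1<p$, which is the situation raised in [RT], then $\varrho=\max\{k_1,\min\{k^2,p\}\}$. Up to logarithms, the exceptional column therefore contributes only $\sqrt{k_1/n}$ to the spectral norm risk.

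\end{document}
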